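# What Accuracy on Synthetic Calculator Data Certifies, for Every Distribution of Expression Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural models of programs are trained and tested on randomly generated programs, in the hope that high accuracy means the semantics of the language has been learned. We determine what accuracy certifies in the Calculator task of Shin et al. (2019), arithmetic modulo 10. We assume that operators and digits are independent and uniform, and we allow any distribution of tree shapes.

Suppose a model predicts the answer's residues modulo 2 and 5 with a squared error that beats every degree-$D$ polynomial by a constant. We show that it can then evaluate every Boolean formula of depth $\Omega(\log D)$ on every input, by voting over queries that follow the synthetic distribution exactly. The best degree-$D$ polynomial itself fails at depth $O(\log D)$. A similar pair of bounds holds for accuracy.

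Up to constant factors, the error rate required is set by one salient variable: the number of nodes that are not multiplied by zero. In consequence, small constant error certifies only bounded depth under grammar sampling, depth $\Theta(\log\log n)$ under tensor2tensor sampling, and depth $\Theta(\log n)$ under balanced sampling, where $n$ is the expected length.

## 1 Introduction

Neural program induction and synthesis depend on synthetic data. A generator produces random programs, a network is fitted to them, and accuracy on fresh samples is read as evidence that the network has learned the language.

Shin et al. (2019) showed experimentally that this reading can be wrong. They proposed choosing *salient variables*, such as length or nesting depth, and filtering the generator to make these variables more uniform. Two questions remained. For which generators does high accuracy imply competence on all programs? And which variable should one control? Their variables were chosen by hand, which they named as a main limitation.

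We answer both questions for one of their two domains, Calculator. We consider every generator that draws a tree shape from some distribution and then labels it independently and uniformly. This includes their grammar, tensor2tensor and balanced samplers with uniform labels, and every reweighting of the shapes.

A model can always be wrong on a few inputs without affecting its test accuracy. We therefore ask whether its answers on typical inputs can be *converted* into correct answers on all inputs. The conversion must be too simple to do the computation itself. In ours, each digit of a query depends on at most two input bits, and the model's answers are combined by one vote.

Our contributions are as follows.

- For every distribution of shapes, we identify the performance beyond which this conversion succeeds. In squared error it is the performance of low-degree polynomials. In accuracy it is that of the best predictor that ignores a small random fraction of the digits. For a fixed advantage over these baselines, our upper and lower bounds on formula depth match up to a constant factor.
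- We show that one salient variable, the *effective length*, determines the required error rate up to constant factors.
- We compute what three standard samplers certify, and show that the filter used by Shin et al. does not change these orders of growth.

All three results are unconditional and treat the model as a black box. They are asymptotic, with very large constants, and they do not cover Karel.

## 2 Related Work

### 2.1 Designing Synthetic Data

Shin et al. (2019) homogenize salient variables by rejection sampling. Poesia et al. (2026) maximize the entropy of chosen program features, and Voigt et al. (2026) map generalization experimentally in a controlled space of arithmetic programs. Sensitivity, a close relative of effective length, has been studied as a measure of difficulty for transformers (Hahn and Rofin, 2024). Our question is what success on a dataset implies about an arbitrary model.

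### 2.2 Average-Case Hardness and Low-Degree Polynomials

Feng et al. (2023) show that constant-depth transformers cannot evaluate arithmetic in the worst case unless $\mathsf{TC}^0=\mathsf{NC}^1$. Average-case results are known for distributions with a group symmetry. Products in a non-solvable group are $\mathsf{NC}^1$-complete (Barrington, 1989) and can be randomized (Kilian, 1988). He et al. (2026) apply this to transformers.

The closest work is that of Moitra, Mossel and Sandon (2020). They design a 16-label broadcast process on a regular tree whose root is $\mathsf{NC}^1$-hard to guess. Their reduction passes an implicit description of the root value down the tree, as our encoding step does. These results concern particular hard distributions. We treat all distributions of shapes, including easy ones, and locate the threshold for each.

The error of low-degree polynomials is widely used as evidence of hardness (Schramm and Wein, 2022), including on trees (Koehler and Mossel, 2022; Huang and Mossel, 2024). By itself it does not constrain other algorithms. Theorem 1 supplies that link for Calculator through a worst-case reduction.

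We borrow several tools. The masking identity in the Exact Encoding Lemma is due to Beaver (1991) and is standard in randomized encodings (Ishai and Kushilevitz, 2000). Our ranks are a randomized Horton–Strahler number (Flajolet et al., 1979). Noise sensitivity comes from Benjamini et al. (1999), and the two-copy matrix recursion appears in Warren (2005). Comparing nonlinear recursions on arbitrary trees follows the spirit of Lyons (1992). The main new steps are the Potential and Noise Comparison Lemmas.

## 3 Certification Methodology

A *Calculator distribution* $\mu$ draws a finite binary tree, the *shape*, from any law. It then labels internal nodes with $+,-,\times$ and leaves with digits, independently and uniformly. An expression $T$ has a value $\operatorname{val}T\in\mathbb Z_{10}$.

A *classifier* is a possibly randomized map from expressions to $\mathbb Z_{10}$. Let $e(v)\in\mathbb R^7$ concatenate the one-hot vectors of $v\bmod 2$ and $v\bmod 5$. A *regressor* $A$ maps expressions to $\mathbb R^7$, and

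$$\operatorname{MSE}(A)=\mathbb E\,\|A(T)-e(\operatorname{val}T)\|^2 .$$

Boolean formulas may use any two-input gates.

**Definition.** An *embedding* of $F:\{0,1\}^N\to\{0,1\}$ in $\mu$ is a random template, drawn without looking at the input $x$. It consists of a shape, its operators, two values $y_0,y_1\in\mathbb Z_{10}$, and a rule for each leaf that gives its digit as a function of at most two bits of $x$. Filling in $x$ gives an expression $T(x)$. For every $x$ we require

$$T(x)\sim\mu\qquad\text{and}\qquad \operatorname{val}T(x)=y_{F(x)} .$$

A classifier $A$ casts the vote $\mathbf 1[A(T(x))=y_1]-\mathbf 1[A(T(x))=y_0]$. A regressor casts the vote $\langle A(T(x)),e(y_1)-e(y_0)\rangle$. The model has *margin* $\gamma$ if

$$(2F(x)-1)\,\mathbb E[\text{vote}]\ge\gamma\quad\text{for every }x .$$

For a classifier, or a regressor of bounded squared error, the sign of a sum of $O(\gamma^{-2})$ independent votes then gives $F(x)$ with probability at least $2/3$.

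For any test shape with $n$ nodes, each bit of the value is a formula of depth $O(\log n)$ in the labels, by tree balancing (Spira, 1971; Brent, 1974). A margin on all formulas of depth $r$ therefore gives a calculator for expressions of size $2^{\Omega(r)}$ that works under every test distribution.

We use two baselines.

- $\operatorname{MMSE}_D$ is the least squared error of a *polynomial of degree $D$*. This means a regressor that, for each shape, is a sum of functions of at most $D$ labels each.
- $\alpha(\delta)$ is the best accuracy of a classifier that sees the shape and the operators, but has each digit erased independently with probability $\delta$.

In all theorems, $\mu$ is any Calculator distribution, $r\ge1$ is an integer, $0<\varepsilon\le1$, and $C$ is an absolute constant.

**Theorem 1 (Squared error).**

(a) If $D\ge C^r/\varepsilon^2$, every formula of depth $r$ has an embedding in $\mu$ under which every regressor with $\operatorname{MSE}\le\operatorname{MMSE}_D-\varepsilon$ has margin $\varepsilon/4$.

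(b) For every $D$, the polynomial attaining $\operatorname{MMSE}_D$ has no positive margin under any embedding of the parity of $2D+1$ bits.

**Theorem 2 (Accuracy).**

(a) If $0<\delta\le(\varepsilon2^{-r})^{C/\varepsilon^2}$, every formula of depth $r$ has an embedding in $\mu$ under which every classifier with accuracy at least $\alpha(\delta)+\varepsilon$ has margin $\varepsilon/2$.

(b) For every $\delta$, the classifier attaining $\alpha(\delta)$ has margin at most $2e^{-\delta N/4}$ under any embedding of the parity of $N$ bits.

Parity of $N$ bits has depth $\lceil\log_2N\rceil$. For fixed $\varepsilon$, the two parts of each theorem therefore meet at depth $\Theta(\log D)$ and $\Theta(\log(1/\delta))$, respectively.

The embedding reveals most of a random expression from the bottom up. It leaves hidden some subexpressions of the nested form $Z_1Z_2+Z_3+Z_4$, each of which can carry an arbitrary formula without changing the distribution. The main difficulty is to show that, on every shape, hiding these subexpressions makes the answer nearly as uncertain as a little random noise would. Appendix B gives the algorithm and the proofs.

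## 4 Application to Calculator Samplers

### 4.1 The Salient Variable

With the rest of the expression fixed, the result is an affine function of the value at any one node. The *effective length* $s(T)$ counts the nodes whose coefficient in this function is nonzero modulo 10. Reverse-mode differentiation computes it in linear time. For an integer $S\ge1$, put

$$\beta(S)=\mathbb E\min\{1,\ s(T)/S\}.$$

This is a smoothed fraction of examples with effective length at least $S$.

**Theorem 3 (Effective length).**

(a) If $S\beta(S)\ge C^r$, every formula of depth $r$ has an embedding in $\mu$ under which every classifier with error at most $\beta(S)/100$ has margin $\beta(S)/60$.

(b) The baselines satisfy $1-\alpha(1/S)\le3\beta(S)$ and $\operatorname{MMSE}_S\le5\beta(S)$.

Thus error $3\beta(S)$ is achieved by a classifier whose margin on parity is exponentially small beyond $O(S)$ bits. An error 300 times smaller certifies all formulas of depth $\lfloor\log_C(S\beta(S))\rfloor$.

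### 4.2 Results for Three Samplers

We consider the following shapes from Shin et al., with uniform labels.

- `DCFG` samples the grammar directly. Given the number of operators, its shape is uniform. We allow any law for that number.
- `T2T` at depth $d$ gives one child depth $d-1$ and the other a uniform depth in $\{0,\dots,d-1\}$.
- `BAL` uses the complete tree of depth $d$.

The *certified depth* at tolerance $\varepsilon$ is the largest $r$ such that every depth-$r$ formula has an embedding giving margin $\varepsilon$ to every classifier with error at most $\varepsilon$. It is zero if there is no such $r$.

**Corollary 4.** For each sufficiently small fixed $\varepsilon>0$, the following holds.

| Sampler | Expected length | Expected effective length | Certified depth |
|---|---|---|---|
| `DCFG` | arbitrary | $O(1)$ | $O(1)$ |
| `T2T` | $e^{\Theta(\sqrt d)}$ | $d^{\Theta(1)}$ | $\Theta(\log d)$ |
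| `BAL` | $\Theta(2^d)$ | $2^{\Theta(d)}$ | $\Theta(d)$ |

The last column is unchanged if error is measured after any filter that accepts every expression with probability at least $1/41$.

At the tolerance $0.025$ used in their main Calculator experiments, the filter of Shin et al. has this property for every choice of salient variable. Changing the order of growth requires a much stronger filter or a different distribution of shapes.

### 4.3 Constant-Depth Models

**Corollary 5.** Let $\mu_n$ be any Calculator distributions on shapes with at most $n$ nodes, and fix $\varepsilon,\gamma>0$. Suppose that polynomial-size constant-depth threshold circuits achieve, for all large $n$, accuracy at least $\alpha(n^{-\gamma})+\varepsilon$ or squared error at most $\operatorname{MMSE}_{\lceil n^\gamma\rceil}-\varepsilon$. Then non-uniform $\mathsf{TC}^0$ equals non-uniform $\mathsf{NC}^1$.

These circuits can simulate constant-depth log-precision transformers that answer in one pass (Merrill and Sabharwal, 2023).

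## 5 Conclusion

For Calculator with independent uniform labels, every distribution of shapes has a baseline beyond which average-case success yields worst-case correctness. Effective length determines the error rate required, and it can remain bounded while length and depth grow.

The guarantee applies to the model used through an embedding and a vote. It does not say that the model answers a shifted test input correctly when applied directly. The proof also uses the ring operations and the independence of the labels, so it does not cover Karel or the `RCFG` sampler, whose operators are correlated. Finding the analogous variable for languages with state and loops remains open.

## References

- D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.
- D. Beaver. Efficient multiparty protocols using circuit randomization. *CRYPTO*, 1991.
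- I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS*, 1999.
- R. Brent. The parallel evaluation of general arithmetic expressions. *JACM*, 1974.
- G. Feng et al. Towards revealing the mystery behind chain of thought: a theoretical perspective. *NeurIPS*, 2023.
- P. Flajolet, J.-C. Raoult, J. Vuillemin. The number of registers required for evaluating arithmetic expressions. *TCS*, 1979.
- M. Hahn, M. Rofin. Why are sensitive functions hard for transformers? *ACL*, 2024.
- J. He et al. Ceiling of a task: when can a transformer succeed without its chain of thought? arXiv:2609.33134, 2026.
- H. Huang, E. Mossel. Low degree hardness for broadcasting on trees. arXiv:2402.13359, 2024.
- Y. Ishai, E. Kushilevitz. Randomizing polynomials. *FOCS*, 2000.
- S. Janson. Random cutting and records in deterministic and random trees. *Random Structures & Algorithms*, 2006.
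- J. Kilian. Founding cryptography on oblivious transfer. *STOC*, 1988.
- F. Koehler, E. Mossel. Reconstruction on trees and low-degree polynomials. *NeurIPS*, 2022.
- R. Lyons. Random walks, capacity and percolation on trees. *Ann. Probab.*, 1992.
- W. Merrill, A. Sabharwal. The parallelism tradeoff: limitations of log-precision transformers. *TACL*, 2023.
- A. Moitra, E. Mossel, C. Sandon. Parallels between phase transitions and circuit complexity? *COLT*, 2020.
- G. Poesia et al. Formal Disco: scalable open-ended generation of formally verified programs. arXiv:2607.04631, 2026.
- T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.
- R. Shin et al. Synthetic datasets for neural program synthesis. *ICLR*, 2019.
- P. Spira. On time-hardware complexity tradeoffs for Boolean functions. *HICSS*, 1971.
- H. Voigt, M. Habeck, J. Giesen. Beyond the training distribution: mapping generalization boundaries in neural program synthesis. arXiv:2604.27551, 2026.
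- J. Warren. Dynamics and endogeny for recursive processes on trees. arXiv:math/0506038, 2005.

## Appendix A: The Calculator Domain

The residues of the digits modulo 2 and modulo 5 are independent. Fix a shape and $p\in\{2,5\}$. Let $X_w$ be the value of node $w$ modulo $p$, and let $\pi_w$ be its law. Subscripts $1,2$ refer to the children of $w$.

**Values.** Each $\pi_w$ is a mixture of the point mass at zero and the uniform law, since all three operations preserve this family. The uniform weight is at least $1/2$ by induction. Indeed, a sum or difference is uniform if either argument is, and $\frac23\cdot\frac34=\frac12$.

Given the operator and $X_2$, the map $X_1\mapsto X_w$ is an invertible affine map, unless the operator is $\times$ and $X_2=0$. It is therefore invertible with probability

$$\theta_1=1-\pi_2(0)/3\in[2/3,\ 14/15].$$

Define $\theta_2$ symmetrically.

**Noise.** *Node noise* marks every node independently with probability $\delta$ and resamples all labels in the subtrees of marked nodes. *Digit noise* marks only leaves. Let $\nu_p(\delta)$ and $\nu_p^{\rm dig}(\delta)$ be the respective probabilities that the result changes modulo $p$.

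Let $f=e(\operatorname{val}T)=\sum_If_I$ be the orthogonal (Efron–Stein) decomposition over sets $I$ of labels. Then $\operatorname{MMSE}_D=\sum_{|I|>D}\|f_I\|^2$. Either noise multiplies $f_I$ by the probability that no label in $I$ is resampled. For node noise this probability is at most $(1-\delta)^{|I|}$, and at most its value for digit noise. Hence

$$\nu_2(\delta)+\nu_5(\delta)\ge(1-e^{-\delta D})\operatorname{MMSE}_D,\qquad \nu_p^{\rm dig}(\delta)\le\nu_p(\delta).\tag{1}$$

These inequalities, and those in the Noise Comparison and Effective Length Lemmas, are proved for a fixed shape. They are linear, so they also hold on average over any law of shapes.

## Appendix B: The Embedding Algorithm

### B.1 Full Pseudocode

The parameters are $R=2r$ and a probability $\lambda\in(0,1]$. Draw the shape and the operators, and *select* each leaf independently with probability $\lambda$. Then run the procedure below once for each prime. All residues start hidden. To *reveal* a node is to reveal every leaf residue modulo $p$ in its subtree.

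```
for each leaf w:
    if w is selected: rank(w) ← 0
    else: reveal w; rank(w) ← −1

for each internal node w, bottom up, with child ranks i and j:
  1. if i ≠ j:
         reveal the child of lower rank
         if op(w) = × and that child has value 0:
             reveal w; rank(w) ← −1
         else: w inherits the rank and type of the other child
  2. if i = j ∈ {−1, R}:
         rank(w) ← i
  3. if i = j is even and 0 ≤ i < R:
         rank(w) ← i + 1
         type(w) ← product if op(w) = ×, otherwise sum
  4. if i = j is odd and 0 < i < R:
         if the children's types differ and op(w) ≠ ×:
             rank(w) ← i + 1
         else: reveal w; rank(w) ← −1

if rank(root) < R: reveal the root
```

A node that reaches rank $R$ through rule 4 is a *slot*. Let $U$ record the shape, the operators, the selections, and everything revealed in both runs.

Every decision depends only on information already revealed. Given $U$, the hidden residues are therefore independent and uniform. By induction on the rules, the hidden residues of each run lie in disjoint unrevealed slots, and the result depends on them only through the values of those slots.

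To embed a formula $F$ of depth $r$, draw two independent uniform values $z^0,z^1\in\mathbb F_p$ for each unrevealed slot. Let $y_b$ be the result when every slot, for both primes, takes its value $z^b$. Fill each slot with target value $z^{F(x)}$, using the Exact Encoding Lemma below.

### B.2 Proof of Correctness

Fix $x$ and condition on $U$. By the Exact Encoding Lemma, the filled residues are independent and uniform. Each depends on one bit of $x$, so each digit depends on at most two. The construction is thus an embedding.

Given $U$, the law of the filling depends only on the values $z^{F(x)}$. So $y_{1-F(x)}$ is conditionally independent of $T(x)$ and has the conditional law of $\operatorname{val}T$.

Let $q^{(p)}$ be the conditional law of the result modulo $p$ given $U$, and put

$$m_p=1-\mathbb E\|q^{(p)}\|^2=\Pr[y_0\not\equiv y_1 \bmod p].$$

With $\Gamma=3\cdot10^{5(2r+1)}$, the Noise Comparison Lemma below states that for every $\delta\in(0,1]$,

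$$m_p\ge\nu_p(\delta)-\Gamma\delta\quad\text{if }\lambda=1,\qquad\qquad m_p\ge\nu_p^{\rm dig}(\delta)-\Gamma\delta/\lambda\quad\text{for every }\lambda.\tag{2}$$

**Proof of Theorem 1.** (a) Take $\lambda=1$ and $\delta=\ln(8/\varepsilon)/D$. For large enough $C$, the hypothesis gives $\Gamma\delta\le\varepsilon/8$. Since $\operatorname{MMSE}_D\le2$, inequalities (1) and (2) give

$$m:=m_2+m_5\ge\operatorname{MMSE}_D-\varepsilon/2 .$$

Let $g=f-\mathbb E[f\mid U]$, so that $\mathbb E\langle f,g\rangle=\mathbb E\|g\|^2=m$. By conditional independence, for every $x$,

$$(2F(x)-1)\,\mathbb E[\text{vote}]=\mathbb E\langle A,g\rangle=m-\mathbb E\langle f-A,g\rangle\ge m-\frac{\operatorname{MSE}(A)+m}{2}\ge\frac\varepsilon4 .$$

(b) For each template, the vote is a polynomial of degree at most $2D$ in $x$. Its expectation is therefore orthogonal to the $\pm1$-valued parity of $2D+1$ bits. A positive margin would make this inner product positive. ∎

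**Proof of Theorem 2.** (a) Put $\xi=\varepsilon^2/24$, $k=\lceil2/\xi\rceil$ and $\delta_i=\delta(\Gamma/\xi)^i$. For large enough $C$, we have $\delta_k\le1$.

The function $\bar\nu=\nu_2^{\rm dig}+\nu_5^{\rm dig}$ takes values in $[0,2]$, so $\bar\nu(\delta_{i+1})-\bar\nu(\delta_i)\le\xi$ for some $i<k$. Take $\lambda=\delta_{i+1}$. Applying (2) at $\delta_i$ gives

$$m_2+m_5\ge\bar\nu(\lambda)-3\xi .$$

Let $\tilde q^{(p)}$ be the law of the result modulo $p$ given the shape, operators, selections and unselected digits. Then $1-\mathbb E\|\tilde q^{(p)}\|^2=\nu_p^{\rm dig}(\lambda)$. This information is contained in $U$, so Pythagoras' identity gives

$$\sum_p\mathbb E\|q^{(p)}-\tilde q^{(p)}\|^2=\bar\nu(\lambda)-m_2-m_5\le3\xi .$$

Under either conditioning the two residues are independent. The largest probability of a value in $\mathbb Z_{10}$ is thus the product of the two largest residue probabilities. Since $\alpha$ is nonincreasing,

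$$\mathbb E\max_v\Pr[\operatorname{val}T=v\mid U]\le\alpha(\lambda)+\sum_p\mathbb E\|q^{(p)}-\tilde q^{(p)}\|\le\alpha(\delta)+\sqrt{6\xi}=\alpha(\delta)+\frac\varepsilon2 .$$

By conditional independence, the left side bounds $\Pr[A(T(x))=y_{1-F(x)}]$. On the other hand, $\Pr[A(T(x))=y_{F(x)}]$ equals the accuracy of $A$. Subtracting gives the margin.

(b) Fix the shape and the operators, and decompose over the digits. Let $g^Z\in\mathbb R^{10}$ be the classifier's one-hot output when the erased set is $Z$, and let $g=\mathbb E_Zg^Z$. The component $g^Z_I$ vanishes if $I$ meets $Z$. By Cauchy–Schwarz,

$$\|g_I\|^2\le(1-\delta)^{|I|}\,\mathbb E_Z\|g_I^Z\|^2 .$$

The part of $g$ of degree at least $N/2$ therefore has norm at most $e^{-\delta N/4}$. Since $T(x)\sim\mu$, it contributes at most $\sqrt2e^{-\delta N/4}$ in absolute value to the expected vote at each $x$. The remaining part contributes a polynomial of degree less than $N$ in $x$, which is orthogonal to parity. Averaging over $x$ proves the bound. ∎

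### B.3 Lemmas

**Lemma (Exact Encoding).** Let $w$ have rank $2k$, where either $0\le2k<R$ or $w$ is a slot. Condition on the run up to $w$. Then $X_w$ is uniform.

Moreover, let $F$ have depth at most $k$ and let $\psi:\{0,1\}\to\mathbb F_p$. There is a random assignment to the hidden residues below $w$, each a function of one bit of $x$, which for every $x$ is uniform among the assignments with $X_w=\psi(F(x))$.

*Proof.* Rule 1 applies a known invertible affine map to the value it passes up. For $k=0$, the value $X_w$ is such a function of a single hidden residue, and we solve for that residue.

For $k\ge1$, rules 3 and 4 give

$$X_w=a_0+a_1Z_1Z_2+a_3Z_3+a_4Z_4,\qquad a_1a_3a_4\ne0 .$$

Here the $Z_i$ are the values of four nodes of rank $2k-2$, whose hidden residues partition those below $w$. They are independent and uniform by induction, so $X_w$ is uniform.

Write $\psi(F)=c_0+c_1F_1+c_2F_2+c_3F_1F_2$, where $F_1,F_2$ have depth at most $k-1$. Draw independent uniform $\rho_1,\rho_2,\rho_3\in\mathbb F_p$ and set the targets

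$$Z_1=\rho_1+c_3F_1/a_1,\qquad Z_2=\rho_2+F_2,\qquad a_3Z_3=\rho_3+(c_1-c_3\rho_2)F_1,$$

$$a_4Z_4=c_0-a_0-a_1\rho_1\rho_2-\rho_3+(c_2-a_1\rho_1)F_2 .$$

Expanding gives $X_w=\psi(F)$. For fixed $x$, the triple $(Z_1,Z_2,Z_3)$ is uniform and the equation determines $Z_4$. The four targets thus have the required conditional law. Given the $\rho_i$, each target is a function of $F_1$ alone or of $F_2$ alone. Apply the induction hypothesis to each with fresh randomness. ∎

For the remaining lemmas, let $Q_j(w)=\Pr[\operatorname{rank}(w)\ge j]$ and $L_w=Q_R(w)$. At an internal node, abbreviate

$$u_j=Q_j(\text{child }1),\quad v_j=Q_j(\text{child }2),\quad b_j=(u_j-u_{j+1})(v_j-v_{j+1})\ \ (0\le j<R),\quad b_{-1}=0 .$$

**Lemma (Rank Counting).**

(i) For $0\le j\le R$, we have $Q_j(w)\ge\theta_1u_j+\theta_2v_j-2u_jv_j+b_{j-1}/4$.

(ii) If $\lambda=1$, then $Q_0(w)\ge1/4$ at every node.

(iii) With probability at least $L_w/2$, node $w$ has rank $R$ and $X_w$ is uniform given the run up to $w$.

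*Proof.* Given that a node has a particular positive odd rank, its type is *product* with probability $1/3$. This holds when rule 3 creates the rank. Rule 1 preserves it, because inheritance depends only on the node's rank, the sibling subtree and the parent's operator. A tie under rule 4 therefore raises the rank with probability $\frac49\cdot\frac23>\frac14$. A tie under rule 3 always does.

(i) Consider the event that child 1 has rank at least $j$, child 2 has rank below $j$, and child 1 is not multiplied by zero. It has probability at least $u_j(\theta_1-v_j)$. The symmetric event has probability at least $v_j(\theta_2-u_j)$. A successful tie at rank $j-1$ has probability at least $b_{j-1}/4$. These three events are disjoint, and each gives $w$ rank at least $j$.

(ii) At a sum or difference, the rank is nonnegative unless both children have rank $-1$ or rule 4 meets equal types. Hence

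$$Q_0(w)\ge\tfrac23\left(u_0+v_0-\tfrac{14}9u_0v_0\right).$$

This function is affine in each variable and is at least $1/4$ at the corners of $[1/4,1]^2$. Leaves have $Q_0=1$, so induction applies.

(iii) We use induction, considering each way of reaching rank $R$. A slot is uniform. Under rule 1, uniformity is preserved, and inheritance is independent of it given the child's rank. Under rule 2, the value is uniform if the operator is $\pm$ and either child is uniform. This has conditional probability at least $\frac23\cdot\frac34=\frac12$. ∎

When unequal ranks meet, the lower one is wasted, and on an unbalanced shape this can happen at almost every node. The next lemma shows that a strictly concave potential pays for the waste. It relies on $\theta_i$ being bounded away from one.

**Lemma (Potential).** Let $K=10^5$, $\phi(t)=t-t^2/4$, and

$$\Phi_w=\sum_{j=0}^RK^{j-R}\phi(Q_j(w)).$$

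Then $0\le\Phi_w\le1$, and $\Phi_w\ge\frac34\lambda K^{-R}$ at leaves. At internal nodes,

$$\Phi_w\ge\theta_1\Phi_1+\theta_2\Phi_2-3L_1L_2+\frac{K^{-R}}{200}(u_0^2+v_0^2).\tag{3}$$

*Proof.* The first two claims are immediate. Put $\kappa=1/100$, so that $\theta_i(1-\theta_i)/4\ge\kappa$.

Fix $j$ and let $\ell=\theta_1u_j+\theta_2v_j$. We have $|\ell-2u_jv_j|\le\ell$, because $2u_jv_j\le u_j+v_j\le2\ell$. Also $\phi'\ge1/2$ on $(-\infty,1]$. Part (i) of the Rank Counting Lemma now gives

$$
\begin{aligned}
\phi(Q_j(w))&\ge\ell-2u_jv_j-\ell^2/4+b_{j-1}/8\\
&\ge\theta_1\phi(u_j)+\theta_2\phi(v_j)+\kappa(u_j^2+v_j^2)+b_{j-1}/8-3u_jv_j .
\end{aligned}\tag{4}
$$

For $j<R$ we have $u_jv_j\le b_j+u_{j+1}v_j+u_jv_{j+1}$. By the inequality of arithmetic and geometric means,

$$3u_jv_j\le3b_j+\frac\kappa2(u_j^2+v_j^2)+\frac9{2\kappa}(u_{j+1}^2+v_{j+1}^2).\tag{5}$$

Multiply (4) by $K^{j-R}$ and sum over $j$. For each $j<R$, the three terms of (5) are covered as follows.

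- The first is covered by the term $b_j/8$ at level $j+1$, since $K/8\ge3$.
- The second is covered by half of the quadratic gain at level $j$.
- The third is covered by the other half of the quadratic gain at level $j+1$, since $K\kappa/2\ge9/(2\kappa)$.

Half of the gain at level $0$ is unused. The only uncovered loss is $3u_Rv_R=3L_1L_2$. This proves (3). ∎

**Lemma (Noise Comparison).** The inequalities (2) hold.

*Proof.* We compare conditional covariance matrices at every node. Matrices are indexed by $\mathbb F_p$, and $\preceq$ is the positive semidefinite order. Put

$$\Pi_w=\operatorname{diag}\pi_w,\qquad V_w=\Pi_w-\pi_w\pi_w^\top,\qquad J=\mathrm{Id}/p-\mathbf 1\mathbf 1^\top/p^2 .$$

The quadratic forms of $V_w$ and $J$ are the variances under $\pi_w$ and under the uniform law. By Appendix A, $J/2\preceq V_w\preceq5J$.

*The recursion.* For an operator $\circ$, let $W_\circ$ be the zero–one matrix of the map $(a,b)\mapsto a\circ b$. Define

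$$\mathcal B(Y_1,Y_2)=\tfrac13\sum_\circ W_\circ(Y_1\otimes Y_2)W_\circ^\top,\qquad \mathcal G(Y_1,Y_2)=\Pi_w-\mathcal B(\Pi_1-Y_1,\Pi_2-Y_2).$$

On positive semidefinite arguments, $\mathcal B$ is positive semidefinite and monotone. It satisfies

$$\mathcal B(\Pi_1,\Pi_2)=\Pi_w,\quad\mathcal B(J,\Pi_2)=\theta_1J,\quad\mathcal B(\Pi_1,J)=\theta_2J,\quad\mathcal B(J,J)\succeq\tfrac23J.\tag{6}$$

The middle identities hold because a bijection preserves $J$ and a constant map sends it to zero. For the last, $J$ is the uniform law on the diagonal of $\mathbb F_p^2$ minus the uniform law on $\mathbb F_p^2$. Each of $+$ and $-$ therefore maps $J\otimes J$ to $J$.

*Uncertainty left by the algorithm.* If $w$ has rank $R$, let $q_w$ be the conditional law of $X_w$ given the run in its subtree. Otherwise let $q_w$ be the point mass at $X_w$. Put

$$P_w=\mathbb E[q_wq_w^\top],\qquad E_w=\Pi_w-P_w .$$

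The vectors $q_1,q_2$ and the operator are independent. We have $q_w=W_\circ(q_1\otimes q_2)$ except at a slot, where a uniformly located point mass is replaced by the uniform law. Hence $E_w=0$ at leaves, and at internal nodes

$$E_w=\mathcal G(E_1,E_2)+\Pr[w\text{ is a slot}]\,J.\tag{7}$$

Part (iii) of the Rank Counting Lemma gives $E_w\succeq L_wJ/2$. At the root, $\operatorname{tr}E_w=m_p$.

*Uncertainty caused by noise.* Let $X_w'$ be the value after applying the marks in the subtree of $w$. Let $M_w$ be $\Pi_w$ minus the joint law of $(X_w,X_w')$. Then $M_w=\delta J$ at leaves, and at internal nodes

$$M_w=(1-\delta')\,\mathcal G(M_1,M_2)+\delta'V_w,\tag{8}$$

where $\delta'=\delta$ for node noise and $\delta'=0$ for digit noise. At the root, the trace is $\nu_p(\delta)$ or $\nu_p^{\rm dig}(\delta)$. Both $E_w$ and $M_w$ are expected conditional covariances, so they lie between $0$ and $V_w$.

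*A common eigenbasis.* The matrices $J,V_w,E_w,M_w$ are symmetric and annihilate constants. They are also invariant under multiplying both indices by any $c\in\mathbb F_p^*$. For $E_w$ and $M_w$ this follows by induction from (7) and (8): scale both arguments of a sum or difference, or one argument of a product.

On complex vectors with sum zero, $\mathbb F_p^*$ acts by its regular representation, in which each character occurs once. All these matrices therefore have a common orthonormal eigenbasis.

*The comparison.* Put $\eta=2K^{R+1}\delta/\lambda$ and $t_w=\eta\Phi_w/18$. We prove by induction that

$$M_w\preceq(1+\eta)E_w+t_wJ.\tag{9}$$

At a leaf, $t_w\ge\delta$, so (9) holds. At an internal node, let $\Delta_i$ be the positive part of $M_i-E_i$. Comparing eigenvalues in the common basis gives

$$0\preceq\Delta_i\preceq\eta E_i+t_iJ,\qquad M_i\preceq E_i+\Delta_i\preceq V_i .$$

Thus $\Pi_i-M_i\succeq P_i-\Delta_i\succeq0$. Using monotonicity, $\mathcal B(\Delta_1,\Delta_2)\succeq0$, $P_i\preceq\Pi_i$ and (6), we obtain

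$$
\begin{aligned}
\mathcal G(M_1,M_2)&\preceq\mathcal G(E_1,E_2)+\mathcal B(\Delta_1,P_2)+\mathcal B(P_1,\Delta_2)\\
&\preceq\mathcal G(E_1,E_2)+\eta\mathcal B(E_1,P_2)+\eta\mathcal B(P_1,E_2)+(\theta_1t_1+\theta_2t_2)J\\
&=(1+\eta)\,\mathcal G(E_1,E_2)-\eta\mathcal B(E_1,E_2)+(\theta_1t_1+\theta_2t_2)J .
\end{aligned}
$$

Moreover, $\mathcal B(E_1,E_2)\succeq\frac14L_1L_2\,\mathcal B(J,J)\succeq\frac16L_1L_2J$. With (7) and (8), this yields

$$M_w\preceq(1+\eta)E_w+\left(\theta_1t_1+\theta_2t_2-\frac\eta6L_1L_2+5\delta'\right)J .$$

For digit noise, (3) shows that the coefficient of $J$ is at most $t_w$. For node noise with $\lambda=1$, we have $u_0,v_0\ge1/4$. The last term of (3) then contributes at least $\eta K^{-R}/28800\ge5\delta$ to $t_w$, and the same conclusion follows. This proves (9).

Take traces at the root. Since $\operatorname{tr}E_w$, $\operatorname{tr}J$ and $\Phi_w$ are at most one,

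$$\operatorname{tr}M_w\le m_p+\eta+\eta/18\le m_p+\Gamma\delta/\lambda.\qquad∎$$

## Appendix C: Effective Length

### C.1 Proof of Theorem 3

Mark each node independently with probability $\delta=1/S$. Let $h^{(p)}$ be the probability that some marked node has nonzero coefficient modulo $p$, and let $h=\mathbb E[1-(1-\delta)^{s(T)}]$. Writing $\beta=\beta(S)$, we have

$$h^{(p)}\le h\le h^{(2)}+h^{(5)},\qquad(1-1/e)\beta\le h\le\beta .$$

The Effective Length Lemma below gives $h^{(p)}/4\le\nu_p(\delta)\le3h^{(p)}/2$.

(a) Some prime has $\nu_p(\delta)\ge h/8\ge\beta/13$. Take $\lambda=1$. For large enough $C$ we have $\Gamma/S\le\beta/26$, so (2) gives $\Pr[y_0\ne y_1]\ge\beta/26$. A classifier's margin is at least this probability minus twice its error. Finally, $\beta/26-\beta/50\ge\beta/60$.

(b) We have $\nu_2(\delta)+\nu_5(\delta)\le3\beta$. By (1), $\operatorname{MMSE}_S\le3\beta/(1-1/e)\le5\beta$. Filling in erased digits at random and evaluating gives error at most $\nu_2^{\rm dig}(\delta)+\nu_5^{\rm dig}(\delta)\le3\beta$. ∎

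**Lemma (Effective Length).** We have $h^{(p)}/4\le\nu_p(\delta)\le3h^{(p)}/2$.

*Proof.* Let $H_w$ be the event that a marked node in the subtree of $w$ has nonzero coefficient in $X_w$. Put $h_w=\Pr[H_w]$ and $d_w=\operatorname{tr}M_w$, with node noise. We prove $h_w/4\le d_w\le3h_w/2$ by induction. At leaves, $h_w=\delta$ and $d_w=\delta(1-1/p)$.

The event that $H_i$ occurs and child $i$ is not multiplied by zero has probability $\theta_ih_i$. Both such events occur with probability between $\frac23h_1h_2$ and $h_1h_2$. Hence

$$h_w\le\delta+(1-\delta)\left(\theta_1h_1+\theta_2h_2-\tfrac23h_1h_2\right).\tag{10}$$

Taking traces in (8), with $\chi=\operatorname{tr}\mathcal B(M_1,M_2)$, gives

$$d_w=\delta\operatorname{tr}V_w+(1-\delta)(\theta_1d_1+\theta_2d_2-\chi),\qquad\tfrac14\le\operatorname{tr}V_w\le1 .$$

We claim that $\frac23d_1d_2\le\chi\le2d_1d_2$. For the lower bound, a sum or difference changes with probability at most $d_1+d_2-d_1d_2$, and multiplication contributes a nonnegative amount to $\chi$. For the upper bound, the value changes whenever exactly one child changes and is not multiplied by zero. This has probability at least $d_1(\theta_1-d_2)+d_2(\theta_2-d_1)$.

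Now thin each $H_i$ by an independent coin so that it has probability $\frac23d_i\le h_i$. Inclusion–exclusion gives

$$h_w\ge\delta+(1-\delta)\tfrac23\left(\theta_1d_1+\theta_2d_2-\tfrac23d_1d_2\right)\ge\tfrac23d_w .$$

For the other direction, scale each $M_i$ down to trace $h_i/4\le d_i$. This can only decrease $\mathcal G(M_1,M_2)$, and $\chi$ scales bilinearly. By (10),

$$d_w\ge\tfrac14\left[\delta+(1-\delta)\left(\theta_1h_1+\theta_2h_2-\tfrac12h_1h_2\right)\right]\ge\tfrac14h_w.\qquad∎$$

### C.2 Proof of Corollary 4

At each ancestor, a node is multiplied by zero modulo $p$ with probability at least $1/15$. Given the shape, these events are independent. Therefore

$$\mathbb E\,s\le2\,\mathbb E\sum_w(14/15)^{\operatorname{depth}(w)}.\tag{11}$$

**`DCFG`.** A uniform shape of a given size is a critical binary Galton–Watson tree conditioned on its size. Its expected number of nodes at depth $j\ge1$ is $O(j)$, uniformly in the size (Janson, 2006). Hence $\mathbb E\,s=O(1)$.

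**`T2T`.** The expected number of leaves satisfies $\ell_0=1$ and $\ell_d=\ell_{d-1}+\frac1d\sum_{i<d}\ell_i$. The solution is $\ell_d=\sum_i\binom di/i!=e^{\Theta(\sqrt d)}$.

The expected sum in (11) satisfies $a_0=1$ and

$$a_d=1+\frac{14}{15}\Big(a_{d-1}+\frac1d\sum_{i<d}a_i\Big).$$

Since $\frac1d\sum_{i<d}(i+1)^{55}\le(d+1)^{55}/28$, induction gives $a_d\le30(d+1)^{55}$.

For a lower bound, explore downward through $\pm$ nodes only, so that every node reached has coefficient $\pm1$. At a node with depth parameter $i\ge20$, keep the child with parameter $i-1$. Keep the other child if its parameter is at least $i/4$, which has probability at least $0.7$. For $\lfloor\log_4(d/20)\rfloor$ generations, this dominates a Galton–Watson process with bounded offspring and mean $17/15$. By the second moment method, $s\ge d^{c}$ with probability at least $c$, for some $c>0$ and all large $d$.

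**`BAL`.** The same exploration, keeping both children, has mean $4/3$. Hence $s\ge\frac12(4/3)^d$ with probability bounded below. Also $s\le2^{d+1}$.

**Certified depth.** For the lower bounds, apply Theorem 3(a) with $S=\lfloor d^c\rfloor$ or $S=\lfloor\frac12(4/3)^d\rfloor$. In both cases $\beta(S)$ is bounded below.

For the upper bounds, take $S=\lceil3\,\mathbb E s/\varepsilon\rceil$. By Theorem 3(b), the classifier attaining $\alpha(1/S)$ has error at most $\varepsilon$. By Theorem 2(b), its margin is below $\varepsilon$ on a parity of $O(S\log(2/\varepsilon))$ bits.

A filtered distribution has density between $1/41$ and $41$ with respect to $\mu$. Each error rate thus changes by a factor of at most 41, and both arguments apply with adjusted constants. ∎

### C.3 Proof of Corollary 5

Clip a regressor's outputs to $[0,1]$, which does not increase its error. Theorem 1 or 2 gives a constant margin on all formulas of depth $c\log n$, for some $c>0$. Any $\mathsf{NC}^1$ function of $N$ bits has such a formula for some $n=N^{O(1)}$.

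By Hoeffding's inequality and a union bound, there are $O(N)$ fixed templates whose summed vote has the correct sign on all $2^N$ inputs. Each template fixes the layout of the printed expression, and each digit is a function of at most two input bits. Filling the templates, running the model and summing the votes therefore takes polynomial size and constant threshold depth. ∎
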